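# A Short Proof of the First-Order Translation Theorem for Metric Equilibrium Logic over Strict Timed Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Equilibrium Logic extends Answer Set Programming with temporal operators that carry time intervals. Becker, Cabalar, Diéguez, Schaub and Schuhmann translated it into monadic Quantified Here-and-There with difference constraints. They showed that the translation preserves satisfaction on strict timed traces, that is, traces whose time stamps strictly increase. Their proof treats the temporal operators one at a time, each in two directions. We replace the arguments for all six primitive operators by one substitution. It works because every implication added by the translation has an antecedent that speaks only about time, and is therefore evaluated classically. The proof is self-contained and covers finite and infinite strict traces, as well as bounded and unbounded intervals. The correspondence between equilibrium models follows for non-empty strict traces.

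## 1 Introduction

A description of a dynamic system often has to say both what holds by default and how soon things must happen. Answer Set Programming (ASP) handles defaults, and has a logical foundation in the logic of Here-and-There (HT; Heyting 1930) and in Equilibrium Logic (Pearce 1997). Deadlines are the subject of Metric Temporal Logic (Koymans 1990). Becker et al. (2024) combined the two in the Metric logic of Here-and-There (MHT) and its non-monotonic extension, Metric Equilibrium Logic (MEL). For instance,

$$\Box\big(\mathit{alarm}\to \mathit{siren}\ \mathsf U_{[1..10)}\ \mathit{ack}\big)$$

requires every alarm to be acknowledged 1 to 9 time units later, with the siren sounding until then.

The main result of Becker et al. (Theorem 5 in the arXiv version) connects these logics to ASP with difference constraints. A strict timed trace satisfies a metric formula exactly when the associated first-order HT interpretation satisfies its translation.

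In classical logic such a statement is immediate, since the translation merely writes down the truth conditions. In HT there is one obstacle. The *until* in our example is evaluated in the world "here", but its translation contains an implication, which also inspects the world "there". The original proof unfolds the first-order semantics separately for *next*, *weak next*, *until* and *release*, twice for each, and leaves the past operators to analogy.

In this paper, we remove the obstacle once, before any temporal operator is considered. An implication whose antecedent mentions only time behaves classically, and the translation adds no other implications. The translation of each primitive temporal operator can then be read off as its truth condition. Our proof is still a structural induction, but these operators form a single case, with no separate converse and no argument by contradiction. It assumes no result of Becker et al.

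The next two sections recall MHT and MEL. Section 4 presents the translation and states the results. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Metric Logic of Here-and-There

The definitions in Sections 2–4 are those of Becker et al. (2024). For $m\in\mathbb N$ and $n\in\mathbb N\cup\{\omega\}$, let $[m..n)=\{i\in\mathbb N\mid m\le i<n\}$. The letter $I$ denotes such an interval. *Metric formulas* over a set $\mathcal A$ of atoms are generated by

$$\varphi::=p\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\circ_I\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf R_I\,\varphi\mid\bullet_I\varphi\mid\varphi\,\mathsf S_I\,\varphi\mid\varphi\,\mathsf T_I\,\varphi$$

with $p\in\mathcal A$. The temporal operators are *next*, *until*, *release*, *previous*, *since* and *trigger*. An omitted interval is $[0..\omega)$.

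Other operators are abbreviations. Among them are $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\Box_I\varphi:=\bot\,\mathsf R_I\,\varphi$, and the *weak* operators

$$\widehat\circ_I\psi:=\circ_I\top\to\circ_I\psi,\qquad\widehat\bullet_I\psi:=\bullet_I\top\to\bullet_I\psi .$$

**Definition 1 (Timed HT-trace).** A *timed HT-trace* $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ of length $\lambda$, with $0<\lambda\le\omega$, consists of sets $H_k\subseteq T_k\subseteq\mathcal A$ for $k\in[0..\lambda)$ and a non-decreasing function $\tau:[0..\lambda)\to\mathbb N$ with $\tau(0)=0$. It is *strict* if $\tau$ is strictly increasing, and *total* if $\mathbf H=\mathbf T$.

We call the elements of $[0..\lambda)$ *steps*, and write $\mathbf M^t$ for $(\langle\mathbf T,\mathbf T\rangle,\tau)$.

**Definition 2 (MHT-satisfaction).** Let $i,j,k$ range over steps. Then $\mathbf M,k\not\models\bot$, and $\mathbf M,k\models p$ iff $p\in H_k$. Conjunction and disjunction have their classical clauses. We have $\mathbf M,k\models\varphi\to\psi$ iff, for both $\mathbf N\in\{\mathbf M,\mathbf M^t\}$, $\mathbf N,k\models\varphi$ implies $\mathbf N,k\models\psi$. Finally:

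1. $\mathbf M,k\models\circ_I\psi$ iff for some $j$: $j=k+1$, $\tau(j)-\tau(k)\in I$, and $\mathbf M,j\models\psi$.
2. $\mathbf M,k\models\varphi\,\mathsf U_I\,\psi$ iff for some $j$: $k\le j$, $\tau(j)-\tau(k)\in I$, $\mathbf M,j\models\psi$, and every $i$ with $k\le i<j$ has $\mathbf M,i\models\varphi$.
3. $\mathbf M,k\models\varphi\,\mathsf R_I\,\psi$ iff for all $j$: if $k\le j$ and $\tau(j)-\tau(k)\in I$, then $\mathbf M,j\models\psi$ or some $i$ with $k\le i<j$ has $\mathbf M,i\models\varphi$.
4. $\mathbf M,k\models\bullet_I\psi$ iff for some $j$: $k=j+1$, $\tau(k)-\tau(j)\in I$, and $\mathbf M,j\models\psi$.
5. $\mathbf M,k\models\varphi\,\mathsf S_I\,\psi$ iff for some $j$: $j\le k$, $\tau(k)-\tau(j)\in I$, $\mathbf M,j\models\psi$, and every $i$ with $j<i\le k$ has $\mathbf M,i\models\varphi$.
6. $\mathbf M,k\models\varphi\,\mathsf T_I\,\psi$ iff for all $j$: if $j\le k$ and $\tau(k)-\tau(j)\in I$, then $\mathbf M,j\models\psi$ or some $i$ with $j<i\le k$ has $\mathbf M,i\models\varphi$.

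## 3 Metric Equilibrium Logic

A *metric theory* $\Gamma$ is a possibly infinite set of metric formulas. Its *models* are the traces that satisfy all of its members at step $0$. MEL keeps the total models whose "here" component cannot be reduced.

**Definition 3 (Metric equilibrium model).** A total model $\mathbf M$ of $\Gamma$ is a *metric equilibrium model* of $\Gamma$ if no trace $\mathbf N\ne\mathbf M$ with $\mathbf N^t=\mathbf M$ is a model of $\Gamma$.

Such an $\mathbf N$ has the same timing function as $\mathbf M$, so it is strict whenever $\mathbf M$ is.

## 4 Translation into Quantified Here-and-There with Difference Constraints

The target language is first-order. It has the constant $0$, a monadic predicate $p$ for each $p\in\mathcal A$, and a binary predicate $\preccurlyeq_\delta$ for each $\delta\in\mathbb Z\cup\{\omega\}$. An *interpretation* is a triple $\mathcal M=\langle D,H,T\rangle$ with

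$$0\in D\subseteq\mathbb N,\qquad H\subseteq T\subseteq\{p(d)\mid p\in\mathcal A,\ d\in D\}.$$

It is *total* if $H=T$, and $\mathcal M^t$ denotes $\langle D,T,T\rangle$. Elements of $D$ may occur in sentences as names for themselves.

**Definition 4 (First-order satisfaction; Pearce and Valverde 2008).**

- $\mathcal M\not\models\bot$.
- $\mathcal M\models p(d)$ iff $p(d)\in H$.
- $\mathcal M\models d\preccurlyeq_\delta e$ iff $d-e\le\delta$.
- $\wedge,\vee,\forall,\exists$ have their classical clauses, with quantifiers ranging over $D$.
- $\mathcal M\models\chi\to\chi'$ iff, for both $\mathcal N\in\{\mathcal M,\mathcal M^t\}$, $\mathcal N\models\chi$ implies $\mathcal N\models\chi'$.

Equilibrium models of a set of sentences are defined as in Definition 3, with interpretations in place of traces.

Call a formula *static* if it contains no monadic predicate. The following standard fact is the only property of first-order HT that we need.

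**Lemma 1.** *Let $\gamma$ and $\chi$ be sentences, with $\gamma$ static. Then $\mathcal M\models\gamma\to\chi$ iff $\mathcal M\not\models\gamma$ or $\mathcal M\models\chi$.*

The translation uses the static formulas below, where $I=[m..n)$. Chains such as $x\le z<y$ stand for conjunctions.

$$\begin{aligned}
x\le y&:=x\preccurlyeq_0y, & x<y&:=x\le y\wedge\neg(x\le y\wedge y\le x),\\
x\prec_n y&:=\neg(y\preccurlyeq_{-n}x)\quad(n\in\mathbb N), & x\prec_\omega y&:=\top,\\
\mathit{succ}(x,y)&:=x<y\wedge\neg\exists z\,(x<z<y), & \mathit{dist}_I(x,y)&:=x\preccurlyeq_{-m}y\wedge y\prec_n x.
\end{aligned}$$

The reading of $\prec_\omega$ as $\top$ is the one Becker et al. use in their worked example.

**Definition 5 (Translation).** Let $[\bot]_x=\bot$ and $[p]_x=p(x)$, and let $[\varphi\otimes\psi]_x=[\varphi]_x\otimes[\psi]_x$ for $\otimes\in\{\wedge,\vee,\to\}$. With fresh variables $y$ and $z$, let

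$$\begin{aligned}
(1')&& [\circ_I\psi]_x&=\exists y\,\big(\mathit{succ}(x,y)\wedge\mathit{dist}_I(x,y)\wedge[\psi]_y\big)\\
(2')&& [\varphi\,\mathsf U_I\,\psi]_x&=\exists y\,\big(x\le y\wedge\mathit{dist}_I(x,y)\wedge[\psi]_y\wedge\forall z\,(x\le z<y\to[\varphi]_z)\big)\\
(3')&& [\varphi\,\mathsf R_I\,\psi]_x&=\forall y\,\big(x\le y\wedge\mathit{dist}_I(x,y)\to[\psi]_y\vee\exists z\,(x\le z<y\wedge[\varphi]_z)\big)\\
(4')&& [\bullet_I\psi]_x&=\exists y\,\big(\mathit{succ}(y,x)\wedge\mathit{dist}_I(y,x)\wedge[\psi]_y\big)\\
(5')&& [\varphi\,\mathsf S_I\,\psi]_x&=\exists y\,\big(y\le x\wedge\mathit{dist}_I(y,x)\wedge[\psi]_y\wedge\forall z\,(y<z\le x\to[\varphi]_z)\big)\\
(6')&& [\varphi\,\mathsf T_I\,\psi]_x&=\forall y\,\big(y\le x\wedge\mathit{dist}_I(y,x)\to[\psi]_y\vee\exists z\,(y<z\le x\wedge[\varphi]_z)\big).
\end{aligned}$$

A weak operator may be expanded, or translated directly by

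$$\begin{aligned}
(7')&& [\widehat\circ_I\psi]_x&=\forall y\,\big(\mathit{succ}(x,y)\wedge\mathit{dist}_I(x,y)\to[\psi]_y\big)\\
(8')&& [\widehat\bullet_I\psi]_x&=\forall y\,\big(\mathit{succ}(y,x)\wedge\mathit{dist}_I(y,x)\to[\psi]_y\big).
\end{aligned}$$

For $d\in D$, the sentence $[\varphi]_d$ is obtained by substituting $d$ for $x$ in $[\varphi]_x$.

This is the translation of Becker et al., up to the order of conjuncts and the correction of two misprinted symbols. Only the names $\mathit{succ}$ and $\mathit{dist}$ are ours.

A trace $\mathbf M$ determines the interpretation $Q(\mathbf M)=\langle D,H,T\rangle$ given by

$$D=\{\tau(k)\mid k<\lambda\},\qquad H=\{p(\tau(k))\mid k<\lambda,\ p\in H_k\},\qquad T=\{p(\tau(k))\mid k<\lambda,\ p\in T_k\}.$$

Note that $Q(\mathbf M^t)=Q(\mathbf M)^t$.

**Theorem 1 (Becker et al. 2024).** *For every metric formula $\alpha$, every strict timed HT-trace $\mathbf M$, finite or infinite, and every step $k$ of $\mathbf M$,*

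$$\mathbf M,k\models\alpha\quad\text{iff}\quad Q(\mathbf M)\models[\alpha]_{\tau(k)}.$$

Strictness is also assumed in the original theorem, and it cannot be dropped. If $\lambda=2$ and $\tau(0)=\tau(1)=0$, then $\circ\top$ holds at step $0$, while its translation fails over $D=\{0\}$.

**Corollary 1.** *The map $Q$ is a bijection from the strict timed HT-traces of positive length onto the first-order interpretations. For every metric theory $\Gamma$, it maps the strict metric equilibrium models of $\Gamma$ of positive length onto the equilibrium models of $[\Gamma]_0=\{[\alpha]_0\mid\alpha\in\Gamma\}$.*

## 5 Related Work

The logics, the translation and Theorem 1 are due to Becker et al. (2024), whose paper extends Cabalar et al. (2022). The closest proof is the one in their appendix. It is written out for intervals with a finite upper bound, and so omits the operators without a subscript, such as $\Box$. The ingredients of Lemma 1 already occur there: a footnote in the *release* case appeals to persistence and to the independence of the time constraints from the two worlds. Our contribution is to apply this observation first and to all added implications at once, which makes the arguments for the individual primitive operators unnecessary.

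The idea that a translation is correct because it restates the truth conditions is that of the standard translation in modal logic (Blackburn et al. 2001). For temporal logic, it is the easy direction of the theorem of Kamp (1968). We make no claim about the converse, expressive completeness.

Aguado et al. (2023, Theorem 1 and Corollary 1) give the non-metric counterparts of our two statements, and Cabalar et al. (2025) give a version for temporal HT with constraints. Both use other target languages. Diéguez et al. (2026) provide a three-valued semantics for MHT, in which the temporal operators become minima and maxima. Basing Theorem 1 on it would first require showing that it agrees with Definition 2, which our proof avoids.

## 6 Conclusion

We have derived the translation theorem for strict timed traces from one lemma on implication and one substitution. The lemma accounts for the difference between HT and classical logic. The substitution uses strictness to identify steps with their time stamps. The correspondence between equilibrium models then needs no further induction.

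## Appendix A Proofs

**Proof of Lemma 1.** We first check persistence: $\mathcal M\models\chi$ implies $\mathcal M^t\models\chi$. This holds for atoms because $H\subseteq T$, and it passes through $\wedge,\vee,\forall,\exists$ by induction. For an implication, it is part of the satisfaction clause.

The sets $H$ and $T$ are consulted only at monadic atoms, so $\gamma$ has the same truth value in $\mathcal M$ and $\mathcal M^t$. If this value is false, then $\mathcal M\models\gamma\to\chi$. If it is true, then $\mathcal M\models\gamma\to\chi$ says that $\chi$ holds in both $\mathcal M$ and $\mathcal M^t$. By persistence, this amounts to $\mathcal M\models\chi$. ∎

**Proof of Theorem 1.** Write $\mathcal M=Q(\mathbf M)$. By strictness, $\tau$ is an order isomorphism from the steps onto $D$. By Lemma 1, static sentences have their classical meaning. Hence, for all steps $a$ and $b$,

$$\begin{array}{lcl}
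\mathcal M\models\tau(a)\le\tau(b)&\text{iff}&a\le b\quad(\text{likewise for }<),\\
\mathcal M\models\mathit{succ}(\tau(a),\tau(b))&\text{iff}&b=a+1,\\
\mathcal M\models\mathit{dist}_I(\tau(a),\tau(b))&\text{iff}&\tau(b)-\tau(a)\in I.
\end{array}\tag{$*$}$$

In the last line, the two conjuncts of $\mathit{dist}_{[m..n)}$ say that $m\le\tau(b)-\tau(a)$ and $\tau(b)-\tau(a)<n$. This includes the case $n=\omega$.

We proceed by induction on $\alpha$, for all strict traces and all steps simultaneously.

*Atoms and Boolean connectives.* Since $\tau$ is injective, $p\in H_k$ iff $p(\tau(k))\in H$. For $\bot,\wedge,\vee,\to$, Definitions 2 and 4 have the same clauses. For $\to$, the induction hypothesis is applied to both $\mathbf M$ and $\mathbf M^t$, using $Q(\mathbf M^t)=\mathcal M^t$.

*Temporal operators.* Every implication displayed in $(1')$–$(6')$ has a static antecedent. By Lemma 1, all the displayed connectives and quantifiers are therefore evaluated classically in $\mathcal M$. Substitute

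$$x=\tau(k),\qquad y=\tau(j),\qquad z=\tau(i).$$

The quantifiers over $D$ become quantifiers over the steps $j$ and $i$. The static formulas become the conditions in $(*)$. By the induction hypothesis, $[\psi]_y$ and $[\varphi]_z$ become $\mathbf M,j\models\psi$ and $\mathbf M,i\models\varphi$. Each of these replacements is an equivalence, and together they turn clause $(r')$ into clause $r$ of Definition 2, for $r=1,\dots,6$.

This proves the theorem when the weak operators are expanded.

*Direct clauses for the weak operators.* For $\widehat\circ_I\psi$, call a step $j$ *admissible* if $j=k+1$ and $\tau(j)-\tau(k)\in I$. If no step is admissible, then $\circ_I\top\to\circ_I\psi$ and $(7')$ both hold, because their antecedents fail in both worlds. Otherwise, let $j$ be the unique admissible step. The first formula then says that $\psi$ holds at $j$ in $\mathbf M$ and $\mathbf M^t$. By $(*)$, the second says that $[\psi]_{\tau(j)}$ holds in $\mathcal M$ and $\mathcal M^t$. These agree by the induction hypothesis. For $\widehat\bullet_I\psi$ and $(8')$, exchange $j$ and $k$ in the admissibility condition. ∎

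**Proof of Corollary 1.** An interpretation $\langle D,H,T\rangle$ has exactly one strict preimage under $Q$. Its timing function $\tau$ is the increasing enumeration of $D$, which starts at $0$, and its states are $H_k=\{p\mid p(\tau(k))\in H\}$ and $T_k=\{p\mid p(\tau(k))\in T\}$.

This bijection commutes with $(\cdot)^t$. By Theorem 1 at step $0$, it matches the strict models of $\Gamma$ with the models of $[\Gamma]_0$. On both sides, an equilibrium model is an $X$ that is the only model $Y$ with $Y^t=X$. So the bijection matches equilibrium models as well. ∎
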